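# The Worst-Case Error Rate of Cross Validation in Nonparametric vs. Parametric Regression Model Comparisons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Leave-one-out cross validation is often treated as interchangeable with AIC, and Joo, Casella and Wells (2006) concluded that it is inconsistent for comparing a regression spline with a parametric regression. We determine its worst-case error rate over designs. Suppose that both models are fitted by least squares, that the errors are iid with mean zero, a bounded density and a finite fourth moment, and that the parametric model is true, has fixed dimension and has leverages bounded away from one. Then a competitor of dimension $J\to\infty$ is selected with probability at most $(1+o(1))\sqrt{2/(\pi J)}$, in every design for which cross validation is defined. An explicit cubic spline design attains this rate and constant at any sample size $n>J$. For normal errors and a nested parametric model with equal leverages, we prove the sharp finite-sample bound $P[F_{1,m}<1/(m+2)]\le 1/3$, where $m$ is the number of superfluous parameters.

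Keywords: Cross validation, Extremal quadratic form, Leverage, Model selection error rate, Regression spline.

## 1 INTRODUCTION

The classical theory of cross validation in regression assumes that no observation has much influence on the fit. In fixed dimension, leave-one-out cross validation, $CV(1)$, is then equivalent to AIC (Stone 1977), and it overfits with positive limiting probability (Shao 1993; see Zhang 1993 for multifold versions). Li (1987) and Shao (1997) carried the equivalence to growing dimension under conditions that make the leverages uniformly small. Yang (2007) proved consistency for comparing general regression procedures when the validation sample grows. The recent worst-case results of Nachum, Urbanke and Weinberger (2025) concern the mean squared error of the risk estimate. Our concern is the probability of a wrong selection.

Joo, Casella and Wells (2006), hereafter JCW, study this probability for a nonparametric model $\mathcal M_1$ of dimension $J\to\infty$ and a parametric model $\mathcal M_2$. They distinguish two situations.

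- *Case* (i): $\mathcal M_2$ is false, and selecting $\mathcal M_2$ is an error.
- *Case* (ii): $\mathcal M_2$ is true, and selecting $\mathcal M_1$ is an error.

Their Theorem 1 gives sufficient conditions for the consistency of an information criterion, among them $J=o(n^{0.5-\delta})$ and a diverging penalty per parameter. Their Corollary 1 states that $CV(1)$ is inconsistent for a regression spline against a parametric regression, because in *Case* (ii) it resembles AIC, whose penalty is constant. This argument treats a sufficient condition as necessary. When all leverages are small, the opposite conclusion can already be drawn from Shao (1997).

JCW's corollary does not restrict the design, and this suggests the question studied here: what error rate can cross validation guarantee when the leverages of the nonparametric model are arbitrary? The equivalence with AIC is then unavailable, and we know of no earlier bound. We give three results.

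1) *Upper bound.* Under the error assumption (E) of Section 2 and a leverage condition on the parametric model only, the *Case* (ii) error rate is at most $(1+o(1))\sqrt{2/(\pi J)}$. The models need not be nested, and multifold schemes are covered.

2) *Matching lower bound.* For every error law satisfying (E), $CV(1)$ attains this rate when a cubic spline with equally spaced knots is compared with a quadratic on a suitable design. This happens at every growth rate of $J<n$, including the range considered by JCW.

3) *Exact extremal value.* For normal errors and a nested parametric model with equal leverages, we find a finite-sample bound and designs that attain it.

Section 2 sets up the criteria. Section 3 gives the first two results and Section 4 the third. We treat least squares regression, the setting of JCW's corollary and simulations, and make no claim about general logspline likelihoods.

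## 2 CROSS VALIDATION IN LINEAR CANDIDATE MODELS

Let $y=\mu+\epsilon\in\mathbb R^n$, with a fixed design. Model $\mathcal M_k$ states that $\mu$ lies in a linear subspace $\mathcal V_k$, where $\dim\mathcal V_1=J$ and $\dim\mathcal V_2=p$. The choice $p=0$ represents a fully specified regression function, which has been subtracted from $y$. We assume

**(E)** The $\epsilon_i$ are iid from a fixed law with mean zero, a bounded density and a finite fourth moment.

Selection is invariant to scale, so we take the variance to be one. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\succeq$ for the positive semidefinite order.

A *balanced scheme* is a family of validation sets $S\subset\{1,\dots,n\}$ with weights $\omega_S>0$ such that $\sum_{S\ni i}\omega_S=1$ for every $i$. Leave-one-out, multifold, repeated multifold and leave-$n_v$-out cross validation are all of this form. Let $r_{S,k}(y)$ be the vector of prediction errors on $S$ when $\mathcal M_k$ is fitted by least squares outside $S$. We always assume that these fits are unique, so that the criterion is defined. Put

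$$\Gamma_k=\sum_S\omega_S|r_{S,k}(y)|^2=y^TA_ky,$$

with $A_k$ symmetric. The *Case* (ii) error rate is $P[\Gamma_1<\Gamma_2]$, computed with $\mu\in\mathcal V_2$.

Let $H_k$ be the orthogonal projection on $\mathcal V_k$, and define

$$R_k=I-H_k,\qquad \Lambda_k=A_k-R_k,\qquad \kappa=\operatorname{tr}\Lambda_2 .$$

Thus $y^T\Lambda_ky$ is the amount by which cross validation exceeds the residual sum of squares. For $CV(1)$ the $i$th prediction error is $(R_ky)_i/(R_k)_{ii}$. In terms of the parametric leverages $h_i=(H_2)_{ii}$, this gives

$$\kappa=\sum_{i=1}^n\frac{h_i(2-h_i)}{1-h_i}\le\frac{2p}{1-\max_ih_i}. \tag{1}$$

**Example 1** *One residual degree of freedom*

Let $n=J+1$, $p=0$ and $\mathcal V_1=u^\perp$, where every $u_i=\pm1$. The $i$th leave-one-out error is $u^Ty/u_i$. Hence, in *Case* (ii), $\Gamma_1=n^2X^2$ with $X=u^T\epsilon/\sqrt n$, while $\Gamma_2=|\epsilon|^2$. The mean of $\Gamma_1$ is $n$ times that of $\Gamma_2$. Nevertheless $\mathcal M_1$ wins whenever the single variable $X$ is smaller in absolute value than about $n^{-1/2}$.

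The next lemma is the only information about the design of $\mathcal M_1$ that our general upper bound uses.

**Lemma 1** *For every balanced scheme, $\Lambda_1,\Lambda_2\succeq0$. Delete from $\Lambda_1$ the rows and columns in any set $D$ of $d\le J$ indices, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the remaining matrix. Then*

$$\sum_k\left(\sqrt{1+\lambda_k}-1\right)\ge J-d. \tag{2}$$

**Proof** See Appendix A.

By (2), the excess $y^T\Lambda_1y$ can be concentrated in one direction only if its eigenvalue is at least $J(J+2)$, the value in Example 1.

## 3 WORST-CASE ERROR RATE WHEN THE DIMENSION IS LARGE

In this section we bound the error rate for all designs, and then show that regression splines attain the bound.

**Theorem 1** *Assume (E). For every $\eta>0$ there are $J_0$ and $C$, depending only on $\eta$ and the error law, with the following property. For all $J\ge J_0$, all $n$, all subspaces $\mathcal V_1,\mathcal V_2$, all balanced schemes and all $\mu\in\mathcal V_2$,*

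$$P[\Gamma_1<\Gamma_2]\le(1+\eta)\sqrt{\frac{2}{\pi J}}+C\left(\frac{\kappa}{J}\right)^2 .$$

**Proof** We outline the argument here and give the details in Appendix B. Outside a negligible event, an error requires $y^T\Lambda_1y$ to be at most about $J$. By (2), this has probability $o(J^{-1/2})$ unless one eigenvalue, roughly $\tau^2J^2$, dominates. The small eigenvalues then contribute at least about $2(1-\tau)J$. The dominant coordinate $X$ must therefore satisfy $JX^2\le(2\tau-1)/\tau^2\le1$, up to small errors. A local limit theorem gives the constant. ■

For the lower bound we use the pair of models in JCW's simulations. Let $\mathcal M_1$ be the cubic splines on $[0,K]$ with knots $1,\dots,K-1$, so that $J=K+3$, and let $\mathcal M_2$ be the quadratics. Consider the $J+1$ sites

$$0,\ \tfrac18,\ \tfrac14,\qquad \tfrac32,\ \tfrac52,\ \dots,\ K-\tfrac32,\qquad K-\tfrac14,\ K-\tfrac18,\ K. \tag{3}$$

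Take at least one observation at each site, and more than one at no more than $\sqrt J$ sites. Such a design exists for every $n\ge J+1$.

**Theorem 2** *Assume (E), and let the true regression function be quadratic. In these designs $CV(1)$ is defined and, as $J\to\infty$,*

$$P[\Gamma_1<\Gamma_2]=(1+o(1))\sqrt{\frac2{\pi J}},$$

*uniformly in $n\ge J+1$ and in the allocation of the replicates.*

**Proof** The alternating sum of a cubic spline over the cell midpoints telescopes to two boundary terms. The six outer sites are chosen to represent those terms exactly. The residual space therefore contains a vector with almost $J$ entries equal to $\pm1$, as in Example 1. See Appendix C. ■

**Corollary 1** *Assume (E), and let $J\to\infty$ with $n>J$. Compare the above spline and quadratic models by $CV(1)$. Over all designs in which the quadratic leverages are at most $1/2$, the supremum of the Case (ii) error rate is $(1+o(1))\sqrt{2/(\pi J)}$.*

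**Proof** By (1), $\kappa\le12$, so Theorem 1 gives the upper bound. The designs of Theorem 2 have quadratic leverages $O(1/J)$, as shown in Appendix C. ■

**Remark 1** *Consistency in both cases*

Let $p$ be fixed. In *Case* (i), suppose that for some $c>0$,

$$|R_2\mu|^2\ge cn,\qquad \mu^TA_1\mu+\operatorname{tr}\Lambda_1=o(n). \tag{4}$$

Since $\epsilon^TA_1\epsilon\le|\epsilon|^2+\epsilon^T\Lambda_1\epsilon$, the triangle inequality gives $\Gamma_1\le n+o_p(n)$. Also $\Gamma_2\ge|R_2y|^2\ge(1+c-o_p(1))n$. So the *Case* (i) error rate tends to zero.

For $CV(1)$, the second condition in (4) holds if $J=o(n)$, $|R_1\mu|^2=o(n)$ and the spline leverages are bounded away from one. If also $J\to\infty$ and the parametric leverages are bounded away from one, Theorem 1 handles *Case* (ii). Then $CV(1)$ is consistent, contrary to Corollary 1 of JCW.

**Remark 2** *Comparison with AIC*

For normal errors and nested models with $m=J-p$, AIC can err in *Case* (ii) only if $\chi^2_m/\chi^2_{n-J}>2m/n$. This requires $\chi^2_m>3m/2$ or $\chi^2_{n-J}<3n/4$. For fixed $p$ and $J=o(n)$, its error rate is therefore exponentially small in $J$, in every design. Theorem 2 shows that $CV(1)$ has no comparable guarantee.

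The designs of Theorem 2 are very uneven at the scale of the knots, but they can be chosen so that $CV(1)$ is consistent in both cases. Rescale to $[0,1]$, take $J=o(n^{1/2})$, and share the replicates as equally as possible among $\lfloor\sqrt J\rfloor$ evenly spread sites. The design distribution then tends to the uniform law, and (4) holds for every nonquadratic Lipschitz regression function (Appendix C).

Theorem 1 gives a vanishing error rate whenever $J\to\infty$ and $\kappa=o(J)$. The next example shows that $o(J)$ cannot be replaced by $\gamma J$ for any $\gamma>0$.

**Example 2** *An influential point in the parametric model*

Use $CV(1)$ with normal errors, $n=3+2(J-2)$ and $a=(2\gamma J)^{-1/2}$. Let $\mathcal V_2$ be spanned by $(1,a,a,0,\dots,0)$. Let $\mathcal V_1$ be spanned by this vector, by $(0,2,1,0,\dots,0)$, and by the indicators of $J-2$ disjoint pairs of the remaining coordinates. By (1), $\kappa/J\to\gamma$.

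The first prediction error is $\epsilon_1+(\epsilon_2-2\epsilon_3)/a$ under $\mathcal M_1$ and $\epsilon_1-(\epsilon_2+\epsilon_3)/(2a)$ under $\mathcal M_2$. The second and third are $O_p(1)$ under both models. The pairs contribute $2J+o_p(J)$ to $\Gamma_1-\Gamma_2$. Hence

$$\frac{\Gamma_1-\Gamma_2}{J}\ \to\ 2+2\gamma\left\{(\epsilon_2-2\epsilon_3)^2-\tfrac14(\epsilon_2+\epsilon_3)^2\right\}$$

in probability. The form in braces is indefinite, so the error rate has a positive limit.

## 4 WORST-CASE ERROR RATE AT A FINITE SAMPLE SIZE

JCW examine finite samples by simulation. Here we show that, for normal errors, Example 1 is exactly extremal in every dimension. Let $Z$ be standard normal and independent of $\chi^2_m$, and define

$$\alpha_m=P\left[m(m+2)Z^2<\chi^2_m\right]=P\left[F_{1,m}<\frac1{m+2}\right].$$

**Theorem 3** *Let the errors be iid normal with mean zero, let $\mu\in\mathcal V_2\subset\mathcal V_1$, and let $m=J-p\ge1$. Suppose that either*

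*(a) $p=0$ and the scheme is any balanced scheme, or*

*(b) all leverages of $\mathcal M_2$ are equal and the scheme is $CV(1)$.*

*Then*

$$P[\Gamma_1<\Gamma_2]\le\alpha_m\le\tfrac13 .$$

*For $CV(1)$, the first inequality is an equality when $n=J+1$ and $\mathcal V_1^\perp$ is spanned by a vector of signs. For $p=0$ it is attained for every $m$ and every $n>m$.*

Condition (b) includes the intercept-only model and balanced analysis of variance models. Example 2 shows that some restriction on $\mathcal M_2$ is needed. The theorem follows from Lemma 1 and the next inequality.

**Lemma 2** *Let $Z_1,\dots,Z_r$ be standard normal and $Y\sim\chi^2_m$, all independent, where $m\ge1$ is an integer. If $\sigma_k\ge1$ and $\sum_k(\sigma_k-1)\ge m$, then*

$$P\Big[\sum_k(\sigma_k^2-1)Z_k^2<Y\Big]\le\alpha_m .$$

**Proof** See Appendix D for Lemma 2 and Appendix E for Theorem 3.

**Remark 3** *Related inequalities*

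Bock, Diaconis, Huffer and Perlman (1987), Székely and Bakirov (2003) and Roosta-Khorasani and Székely (2015) compare weighted gamma sums when the sum of the weights is fixed. We borrow their device of expressing derivatives through added exponential variables. Their constraint would not suffice here. Our weights have sum at least $2m$, but $P[2mZ^2<\chi^2_m]$ does not tend to zero. The square roots in (2) are essential.

Table 1 compares $\alpha_m$ with $P[\chi^2_m>2m]$, the error rate of AIC with known variance.

**Table 1:** *Case* (ii) error rates with $m$ superfluous parameters, normal errors and $p=0$.

| $m$ | 1 | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|---|
| $CV(1)$, worst design | 0.333 | 0.333 | 0.315 | 0.296 | 0.221 | 0.079 |
| AIC, every design | 0.157 | 0.135 | 0.112 | 0.092 | 0.029 | $1.2\times10^{-8}$ |

## 5 SUMMARY

Under (E), cross validation retains a true parametric model against any linear competitor of growing dimension, with probability tending to one, provided $\kappa=o(J)$. This order of $\kappa$ cannot be improved. For bounded $\kappa$ the error rate is at most $(1+o(1))\sqrt{2/(\pi J)}$, and $CV(1)$ with cubic splines attains this value however large the sample is. For normal errors and a fully specified null model, the worst case over designs and balanced schemes is exactly $\alpha_m$. The same bound holds for $CV(1)$ when the nested parametric model has equal leverages. We have not determined the finite-sample worst case for unequal parametric leverages.

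## APPENDIX

### A Proof of Lemma 1

Drop the model index. If $y_S$ is replaced by its prediction $y_S-r_S$, the full-data residual vanishes on $S$. Hence $(Ry)_S=R_{SS}r_S$. Since $\|R_{SS}\|\le1$, we have $|r_S|\ge|(Ry)_S|$. Summing the squares with weights $\omega_S$ gives $A\succeq R$. Also $A$ vanishes on $\mathcal V$.

Now consider $\mathcal M_1$, and define a matrix $L$ by

$$(Ly)_i=\sum_{S\ni i}\omega_S\,\{r_S(y)\}_i .$$

A held-out prediction of $y_i$ does not involve $y_i$, so $L_{ii}=1$. Jensen's inequality, applied for each $i$, gives $A\succeq L^TL$.

Let $A'$ and $\Lambda'$ be the principal submatrices outside $D$, and let $L'$ consist of the columns of $L$ outside $D$. Then

$$L'^TL'\preceq A'\preceq I+\Lambda',\qquad \operatorname{rank}A'\le n-J.$$

Thus $L'$ has at most $n-J$ nonzero singular values, and the $k$th is at most $\sqrt{1+\lambda_k}$. Their sum is at least the trace of the square submatrix of $L$ outside $D$, which is $n-d$. Therefore

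$$\sum_{k=1}^{n-J}\sqrt{1+\lambda_k}\ge n-d, \tag{5}$$

and (2) follows. ■

### B Proof of Theorem 1

We use three consequences of (E).

**(F1)** For $B\succeq0$, fixed $\nu$ and $T=(\epsilon+\nu)^TB(\epsilon+\nu)$, we have $\operatorname{Var}T\le C\|B\|\,ET$. In particular $E(\epsilon^TB\epsilon)^2\le C(\operatorname{tr}B)^2$.

Indeed, $\operatorname{Var}(\epsilon^TB\epsilon)\le C\operatorname{tr}B^2$, $\operatorname{Var}(\nu^TB\epsilon)=\nu^TB^2\nu$ and $ET=\operatorname{tr}B+\nu^TB\nu$.

**(F2)** If $\Pi$ is an orthogonal projection of rank $k$, then $P[|\Pi(\epsilon+\nu)|\le x]\le(Cx/\sqrt k)^k$ for all $\nu$ and $x>0$.

Theorem 1.1 of Rudelson and Vershynin (2015) states that, for independent coordinates with densities bounded by $b$, the density of $\Pi\epsilon$ on the range of $\Pi$ is at most $(C_0b)^k$, with $C_0$ absolute. Multiplying by the volume of a ball gives (F2).

**(F3)** If $|w|=1$ and $\max_j|w_j|\to0$, the density of $w^T\epsilon$ converges uniformly to the standard normal density.

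This is a standard local limit theorem, and we include a proof using a device from Ball (1986). Let $\psi$ be the characteristic function of $\epsilon_1$. It is square integrable. There are $u_0>0$ and $\rho<1$ with $|\psi(u)|\le e^{-u^2/4}$ for $|u|\le u_0$ and $|\psi(u)|\le\rho$ otherwise. Omitting zero weights, the arithmetic-geometric mean inequality gives

$$\prod_j|\psi(w_js)|\le\sum_jw_j^2|\psi(w_js)|^{1/w_j^2}.$$

For each $j$,

$$\int_{|s|>x}|\psi(w_js)|^{1/w_j^2}ds\le\int_{|s|>x}e^{-s^2/4}ds+\frac{\rho^{1/w_j^2-2}}{|w_j|}\int|\psi|^2 ,$$

and the last term tends to zero uniformly in $j$. Together with Lindeberg's theorem, this shows that $\prod_j\psi(w_js)\to e^{-s^2/2}$ in $L^1$. Fourier inversion gives (F3).

Fix $\delta\in(0,1/16]$. Below, $J$ is large and constants depend only on $\delta$ and the error law. Put $Q=y^T\Lambda_1y$.

*Step 1: reduction to $Q$.* Since $\mu\in\mathcal V_2$, we have $\Gamma_2\le|\epsilon|^2+\epsilon^T\Lambda_2\epsilon$. Let $v$ be the unit vector along $R_1\mu$, with $v=0$ if $R_1\mu=0$. Discarding the component along $v$ gives $|R_1y|^2\ge|R_1\epsilon|^2-(v^T\epsilon)^2$. So $\Gamma_1<\Gamma_2$ implies

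$$Q<|H_1\epsilon|^2+(v^T\epsilon)^2+\epsilon^T\Lambda_2\epsilon .$$

The first two terms on the right form the squared norm of a projection of rank at most $J+1$. By (F1) and Chebyshev's inequality,

$$P[\Gamma_1<\Gamma_2]\le P[Q\le(1+\delta)J]+\frac CJ+\frac{C\kappa^2}{J^2}. \tag{6}$$

*Step 2: large trace.* Suppose that $\operatorname{tr}\Lambda_1>J^{9/4}$, and write $Q=\sum_k\lambda_kX_k^2$ in an orthonormal eigenbasis. If $Q\le2J$, the indices with $X_k^2\le4J/\operatorname{tr}\Lambda_1$ carry at least half of the trace. By Markov's inequality and (F2),

$$P[Q\le2J]\le2\max_kP\left[X_k^2\le4J/\operatorname{tr}\Lambda_1\right]\le CJ^{-5/8}.$$

We may therefore assume that $\operatorname{tr}\Lambda_1\le J^{9/4}$.

*Step 3: removal of influential coordinates.* Let $D=\{i:(\Lambda_1)_{ii}>J^{3/2}\}$. It has at most $J^{3/4}\le\delta J$ elements. Condition on $\epsilon_D$. Let $\epsilon'$ be the remaining errors and $\Lambda'$ the corresponding principal submatrix.

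We have $Q=|G\epsilon'+g|^2$, where $G^TG=\Lambda'$ and $g$ is fixed. Projecting $g$ on the range of $G$ gives a fixed $\nu$ such that

$$Q\ge(\epsilon'+\nu)^T\Lambda'(\epsilon'+\nu)=\sum_kt_k(t_k+2)X_k^2,\qquad X_k=w_k^T(\epsilon'+\nu).$$

Here the $w_k$ are orthonormal eigenvectors of $\Lambda'$, with eigenvalues $t_k(t_k+2)$ and $t_1\ge t_2\ge\dots\ge0$. Set $t_k=0$ beyond the dimension of $\Lambda'$. Lemma 1 gives $\sum_kt_k\ge(1-\delta)J$. All bounds below are uniform in $\nu$. Put $N=\lceil J^{3/4}\rceil$.

*Step 4: several large eigenvalues.* Suppose that $t_k\ge\delta Jk^{-1.1}/10$ for some $k$ with $2\le k\le N$. By (F2),

$$P[Q\le2J]\le P\Big[\sum_{j\le k}X_j^2\le 2J/t_k^2\Big]\le\left(Ck^{0.6}J^{-1/2}\right)^k .$$

For $2\le k\le20$ this is $O(1/J)$. For $20<k\le N$ the base is at most $CJ^{-1/20}\le1$, so the bound is again $O(1/J)$.

*Step 5: at most one large eigenvalue.* In the remaining case, $\sum_{k=2}^Nt_k\le\delta J$, and $t_k\le JN^{-1.1}\le J^{0.175}$ for $k>N$. Write $t_1=\tau J$ and $Q_0=\sum_{k>N}t_k(t_k+2)X_k^2$. Then

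$$EQ_0\ge2\sum_{k>N}t_k\ge2(1-2\delta-\tau)_+J .$$

By (F1), $\operatorname{Var}Q_0\le CJ^{0.35}EQ_0$. Hence, outside an event of probability at most $CJ^{-0.65}$,

$$Q_0\ge EQ_0-\delta(EQ_0+J)\ge(2-2\tau-7\delta)J .$$

When this holds, $Q\le(1+\delta)J$ forces

$$\tau^2JX_1^2\le2\tau-1+8\delta\le\tau^2+8\delta .$$

The first inequality is impossible for $\tau<1/4$. For $\tau\ge1/4$ we obtain $X_1^2\le(1+128\delta)/J$. In that case every coordinate of $w_1$ satisfies

$$w_{1i}^2\le\Lambda'_{ii}/t_1^2\le16J^{-1/2}.$$

By (F3), the density of $X_1$ is at most $(1+o(1))/\sqrt{2\pi}$.

Steps 2 to 5 show, uniformly over designs and schemes, that

$$P[Q\le(1+\delta)J]\le(1+o(1))\sqrt{1+128\delta}\,\sqrt{\frac2{\pi J}}+CJ^{-5/8}.$$

Take $\delta$ small and apply (6). ■

### C Proof of Theorem 2

*The linear relation.* For a spline $s$ in $\mathcal M_1$, put $g_j=s(j)/2-s''(j)/16$. The identities

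$$s(j-\tfrac12)=g_{j-1}+g_j,\qquad g_1=\tfrac{13}2s(0)-16s(\tfrac18)+10s(\tfrac14)$$

each involve a single cubic piece, and are verified on $1,x,x^2,x^3$. By reflection,

$$g_{K-1}=\tfrac{13}2s(K)-16s(K-\tfrac18)+10s(K-\tfrac14).$$

The first identity telescopes to

$$\sum_{j=2}^{K-1}(-1)^js(j-\tfrac12)=g_1+(-1)^{K-1}g_{K-1}.$$

Write the sites (3) as $z_1<\dots<z_{J+1}$. We have obtained a relation $\sum_jc_js(z_j)=0$, with $|c_j|=1$ at the midpoints and $|c_j|\in\{13/2,10,16\}$ at the six outer sites.

The spline space has a basis of B-splines $B_1,\dots,B_J$, with $B_j$ positive exactly on $(j-4,j)$. The Schoenberg–Whitney (1953) theorem states that $(B_i(z_j))_{i,j\le J}$ is nonsingular if every $B_j(z_j)\ne0$. Here $z_j\in(j-4,j)$ for all $j\le J$, so the theorem applies, and the relation above is unique up to scale. Since every $c_j\ne0$, any $J$ of the sites determine the spline. Thus $CV(1)$ is defined.

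*The two criteria.* Let $n_j$ be the number of observations at $z_j$, and let $W_j$ be their sum of squares about their mean. Define $u_i=c_j/n_j$ when observation $i$ is at $z_j$, and put $X=u^Ty/|u|$. The space $\mathcal V_1^\perp$ is the orthogonal sum of the span of $u$ and the within-site contrasts. Moreover $|u|^2=(1+o(1))J$ and $\max_i|u_i|\le16$.

If $n_j=1$, the leave-one-out error at $z_j$ is $|u|X/c_j$. If $n_j\ge2$, then $(R_1)_{ii}\ge1-1/n_j\ge1/2$ at that site. The squared ordinary residuals there sum to $W_j+X^2c_j^2/(n_j|u|^2)$. Consequently, for every $y$,

$$\Gamma_1\le b_JX^2+\sum_jW_j+U, \tag{7}$$

where

$$b_J=|u|^2\sum_{n_j=1}c_j^{-2}+4=(1+o(1))J^2,\qquad U=\sum_{n_j\ge2}\left\{\frac{n_j^2}{(n_j-1)^2}-1\right\}W_j .$$

The nonnegative quadratic form $U$ has trace $\sum_{n_j\ge2}(2n_j-1)/(n_j-1)\le3\sqrt J$.

Since $\mu\in\mathcal V_2\subset\mathcal V_1$, we may take $y=\epsilon$. By Lemma 1,

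$$\Gamma_2\ge|R_2\epsilon|^2\ge\sum_jW_j+|(H_1-H_2)\epsilon|^2 .$$

Fix $\delta\in(0,1/2)$. By (F1), outside an event of probability $O(1/J)$ we have $U\le\delta J$ and $|(H_1-H_2)\epsilon|^2\ge(1-\delta)J$. Applying (F3) to $X$ gives

$$P[\Gamma_1<\Gamma_2]\ge P\left[b_JX^2<(1-2\delta)J\right]-O(1/J)=(1+o(1))\sqrt{1-2\delta}\,\sqrt{\frac2{\pi J}}.$$

Letting $\delta\to0$ proves the lower bound.

*The upper bound.* Equivalence of norms on quadratics and convergence of Riemann sums give, for large $K$ and every quadratic $q$,

$$\max_{[0,K]}q^2\le \frac CK\sum_{j=2}^{K-1}q(j-\tfrac12)^2 .$$

So every quadratic leverage is $O(1/J)$. By (1), $\kappa=O(1)$, and Theorem 1 completes the proof. ■

Finally, we verify (4) for the design in Remark 2. A Lipschitz regression function has $W_j(\mu)=0$, and $u^T\mu=O(1)$ because the midpoint weights alternate. Hence (7) gives $\mu^TA_1\mu=O(J)$ and $\operatorname{tr}\Lambda_1\le b_J+3\sqrt J=O(J^2)$. Both are $o(n)$. Since the design distribution tends to the uniform law, $|R_2\mu|^2/n$ tends to the squared $L^2[0,1]$ distance from the regression function to the quadratics. This is positive.

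### D Proof of Lemma 2

Put $\lambda_k=\sigma_k^2-1$, $Q=\sum_k\lambda_kZ_k^2$ and $F(\sigma)=P[Q<Y]$. The function $F$ is continuous and decreases in each coordinate. It is therefore enough to maximize it on the compact simplex $\sigma_k\ge1$, $\sum_k(\sigma_k-1)=m$. At each vertex $F=\alpha_m$.

*The case $m=1$.* Craig's (1991) formula is $P[\chi_1^2>q]=\frac2\pi\int_0^{\pi/2}e^{-q/(2\sin^2\theta)}d\theta$. It gives

$$F(\sigma)=\frac2\pi\int_0^{\pi/2}\prod_k\left(1+\lambda_k/\sin^2\theta\right)^{-1/2}d\theta .$$

Let $\lambda(t)=t(t+2)$. For $s,t\ge0$ we have $\lambda(s+t)=\lambda(s)+\lambda(t)+2st$ and $\lambda(s)\lambda(t)\ge4st$. So for $x\ge1$,

$$\{1+x\lambda(s)\}\{1+x\lambda(t)\}\ge1+x\lambda(s+t).$$

Merging two of the numbers $\sigma_k-1$ therefore cannot decrease $F$, and $F\le\alpha_1$.

*The case $m\ge2$.* Take a maximizer and discard the coordinates equal to one. Suppose, for a contradiction, that $r\ge2$ coordinates remain, with $\sigma_1\ge\dots\ge\sigma_r>1$.

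Let $f$ be the $\chi^2_m$ density, which is bounded and log-concave. Let $\xi_1,\dots,\xi_r$ be further independent $\chi^2_2$ variables. Denote by $\phi$, $\phi_k$ and $\phi_{12}$ the densities of

$$Q-Y,\qquad Q+\lambda_k\xi_k-Y,\qquad Q+\lambda_1\xi_1+\lambda_2\xi_2-Y .$$

All are positive, bounded and continuous. Since $\lambda_k\xi_k$ is exponential with mean $2\lambda_k$, the functions $\phi_k$ and $\phi_{12}$ have bounded continuous derivatives, and

$$\phi=\phi_1+2\lambda_1\phi_1',\qquad \phi_1=\phi_{12}+2\lambda_2\phi_{12}',\qquad \phi_2=\phi_{12}+2\lambda_1\phi_{12}'. \tag{8}$$

Size-biasing a $\chi^2_1$ variable gives a $\chi^2_3$ variable. Hence

$$\phi(0)=Ef(Q),\qquad\phi_k(0)=E[Z_k^2f(Q)],\qquad\phi_{12}(0)=E[Z_1^2Z_2^2f(Q)]. \tag{9}$$

Differentiation under the expectation gives $\partial F/\partial\sigma_k=-2\sigma_k\phi_k(0)$.

*Step 1: the Lagrange multiplier.* At the maximizer there is a $c>0$ with $\sigma_k\phi_k(0)=c\,\phi(0)$ for every $k$. Weight the law of $(Z_1,\dots,Z_r)$ by $f(Q)$. The resulting density is proportional to

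$$Q(z)^{m/2-1}\exp\Big(-\tfrac12\sum_k\sigma_k^2z_k^2\Big).$$

Its first factor is homogeneous of degree $m-2$. Polar coordinates in $(\sigma_kz_k)_k$ show that $\sum_k\sigma_k^2Z_k^2$ is $\chi^2_{r+m-2}$ under this law. By (9),

$$r+m-2=\sum_k\sigma_k^2\,\frac{\phi_k(0)}{\phi(0)}=c\sum_k\sigma_k=c\,(r+m).$$

So $c<1$, and $\phi(0)/\phi_1(0)>\sigma_1$. The first identity in (8) now gives

$$\frac{2\phi_1'(0)}{\phi_1(0)}>\frac{\sigma_1-1}{\lambda_1}=\frac1{\sigma_1+1}. \tag{10}$$

*Step 2: log-concavity.* The density of $Q+\lambda_1\xi_1$ at $q$ is proportional to

$$e^{-q/(2\lambda_1)}\int_{\mathbb R^r}\mathbf 1\{Q(z)\le q\}\exp\Big\{-\tfrac12\sum_k(1-\lambda_k/\lambda_1)z_k^2\Big\}dz .$$

Because $\lambda_1$ is the largest weight, the integrand is jointly log-concave in $(q,z)$. Marginals and convolutions of log-concave functions are log-concave (Prékopa 1973). Therefore $\phi_1$ is log-concave, and

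$$\phi_1'(x)\ge\phi_1(x)\,\phi_1'(0)/\phi_1(0)\qquad\text{for }x\le0.$$

Average this inequality over $x=-\lambda_2\xi_2$ and use (10). We obtain

$$\beta:=\frac{2\phi_{12}'(0)}{\phi_{12}(0)}>\frac1{\sigma_1+1}>\frac1{\sigma_1\sigma_2+1}. \tag{11}$$

*Step 3: an improving direction.* We have $\sigma_2\lambda_1-\sigma_1\lambda_2=(\sigma_1-\sigma_2)(\sigma_1\sigma_2+1)$. At every point with all $\sigma_k>1$, (8) therefore gives

$$\frac{\partial F}{\partial\sigma_1}-\frac{\partial F}{\partial\sigma_2}=2\phi_{12}(0)(\sigma_1-\sigma_2)\{\beta(\sigma_1\sigma_2+1)-1\}.$$

By (8) and (9), $\beta=\{\phi_1(0)/\phi_{12}(0)-1\}/\lambda_2$ is continuous in $\sigma$. By (11), the factor in braces is positive near the maximizer. Thus $F(\sigma_1+s,\sigma_2-s,\sigma_3,\dots,\sigma_r)$ has a positive derivative for all small $s>0$, even when $\sigma_1=\sigma_2$. This contradicts maximality. Hence the maximizer is a vertex. ■

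### E Proof of Theorem 3

Take $y=\epsilon$ and put $\rho=n/(n-p)$. Under either assumption,

$$\Gamma_2=\rho^2|R_2\epsilon|^2,\qquad A_1\succeq\rho^2R_1 .$$

Under (a), $\rho=1$ and the second statement is in Lemma 1. Under (b), both follow from $(R_1)_{ii}\le(R_2)_{ii}=1/\rho$.

Write the eigenvalues of $A_1$ on $\mathcal V_1^\perp$ as $\rho^2\sigma_k^2$, for $k\le n-J$. Then $\sigma_k\ge1$. By (5) with $d=0$, we have $\rho\sum_k\sigma_k\ge n$, so

$$\sum_k(\sigma_k-1)\ge(n-p)-(n-J)=m .$$

Let $Z_k$ be the coordinates of $\epsilon$ in the corresponding orthonormal eigenbasis. The variable $Y=|(H_1-H_2)\epsilon|^2$ is $\chi^2_m$ and independent of them, and

$$\rho^{-2}(\Gamma_1-\Gamma_2)=\sum_k(\sigma_k^2-1)Z_k^2-Y .$$

Lemma 2 gives the bound $\alpha_m$.

Suppose that $n=J+1$ and that $\mathcal V_1^\perp$ is spanned by a vector of signs. As in Example 1, the only nonzero eigenvalue of $A_1$ for $CV(1)$ is $n^2$. Hence $\sigma_1=n-p=m+1$, and equality holds. When $p=0$, an extra observation at which all regressors vanish adds the same amount to $\Gamma_1$ and $\Gamma_2$. This gives equality for every $n>m$.

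It remains to show that $\alpha_m\le1/3$. The event defining $\alpha_m$ is $|Z|/\sqrt{Z^2+\chi^2_m}<1/(m+1)$. Therefore

$$\alpha_m=2\gamma_m\int_0^{1/(m+1)}(1-x^2)^{(m-2)/2}dx,\qquad \gamma_m=\frac{\Gamma((m+1)/2)}{\sqrt\pi\,\Gamma(m/2)}\le\sqrt{\frac m{2\pi}},$$

where $\Gamma(\cdot)$ is the gamma function. Direct integration gives $\alpha_1=\alpha_2=1/3$. Also $\alpha_3\le\gamma_3/2=1/\pi$, and $\alpha_m\le\sqrt{2m/\pi}/(m+1)<1/3$ for $m\ge4$. ■
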